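# Optimal Query–Bucket Trade-offs for Self-Tuning Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much query feedback is needed to learn a $b$-bucket histogram whose expected error is within $\epsilon$ of the best $k$-bucket histogram. Viswanathan, Jain, Laxman and Arasu posed this problem and gave a guarantee with order $\epsilon^{-4}$ queries and order $k\epsilon^{-2}$ buckets, times factors that depend on query and bucket widths. For exact feedback and $b\ge 2k\ge 6$, we prove that the optimal number of queries at confidence $1-\delta$ is
$$\Theta\!\left(\frac{\log(1/\epsilon\delta)}{\epsilon}+\frac{\log(1/\epsilon\delta)}{\sqrt b\,\epsilon^{3/2}}+\frac{k+\log(1/\delta)}{b^2\epsilon^2}\right).$$
The upper bound holds for every convex Lipschitz loss that is minimized at the true cardinality, and does not depend on the domain size or on any width. The lower bound holds for absolute loss. For $k\le b<2k$ we determine the answer up to one logarithm. In every fixed dimension $d\ge2$ the trade-off is different: it is $\tilde\Theta(1/\epsilon+1/(b\epsilon^2))$ for all $3\le k\le b$.

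## 1. Introduction

A self-tuning histogram is built from *query feedback records* (QFRs): range queries together with the cardinalities observed when they were executed [1, 2]. It consumes two resources, feedback and memory. We ask how one can be exchanged for the other.

Viswanathan et al. [3] modeled QFRs as independent samples and took the best $k$-bucket histogram as the benchmark. Suppose the benchmark's buckets have width at least $\Delta$, queries have width at most $|Q|$, and the loss is 1-Lipschitz. Their main theorem states that an equi-width learner, EquiHist, has excess error $\epsilon$, as a fraction of the table size, with
$$N=O\!\left(\frac{|Q|^3}{\Delta^3}\cdot\frac{\log(1/\delta)}{\epsilon^4}\right)\text{ queries},\qquad b=O\!\left(\frac{k|Q|}{\Delta\epsilon^2}\right)\text{ buckets}.\tag{1}$$
Later work treats general range spaces [4], fast fitting [5] and online prediction [6]. To our knowledge, none of it determines how $N$ depends on $b$.

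Our contributions are as follows.

*1. The one-dimensional trade-off.* We find the optimal $N$ as a function of $k,b,\epsilon,\delta$, up to a universal constant when $b\ge2k$. At one end of the trade-off, $O(1/\epsilon)$ buckets and $O(\epsilon^{-1}\log(1/\epsilon\delta))$ queries suffice, in polynomial time.

*2. A way to spend spare buckets.* Our algorithm, BandHist, uses extra buckets to remove part of the large errors of a histogram. Large errors are also the ones that are costly to estimate, and we arrange for the two effects to cancel.

*3. A relative deviation bound.* The class of all histograms, with any number of buckets, generalizes under Lipschitz losses like a class of constant VC dimension. This also covers inconsistent feedback.

*4. Multi-dimensional histograms.* We find the trade-off up to logarithms in every fixed dimension. Spare buckets are provably less useful for $d\ge2$ than for $d=1$.

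**Outline:** Section 2 fixes notation. Section 3 gives the algorithms and their guarantees, and Section 4 the lower bounds. Section 5 discusses related work and Section 6 concludes. The longer proofs are in the appendices.

## 2. Notation and Preliminaries

**Histograms and queries.** The attribute domain consists of the *cells* $[r]=\{1,\dots,r\}$. Cell $i$ lies between the *positions* $i-1$ and $i$. As in the analysis of [3], histograms are nonnegative and sum to the table size $M$. We divide by $M$ throughout.

Let $\mathcal S$ be the set of probability vectors on $[r]$. Let $\mathcal C_k\subseteq\mathcal S$ consist of the vectors that are piecewise constant on at most $k$ intervals, called buckets. For $h\in\mathcal S$ put $H(i)=h_1+\dots+h_i$. A query is an interval $q=(l,u]$ with $0\le l<u\le r$, and its estimate is $h(q)=H(u)-H(l)$.

**Loss functions.** A QFR is a pair $z=(q,s)$. A loss $f(\cdot\,;s):[0,1]\to[0,1]$ is convex and 1-Lipschitz. Any convex $L$-Lipschitz loss on cardinalities takes this form after subtracting its minimum on $[0,M]$ and dividing by $LM$. To obtain excess error $M\epsilon$ in the original units, replace $\epsilon$ by $\epsilon/L$ below.

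We write $\mathbb E$ for expectation over a random QFR and $\hat{\mathbb E}$ for the average over $N\ge2$ independent QFRs. Put
$$\ell_h(z)=f(h(q);s),\qquad F(h)=\mathbb E\ell_h,\qquad \hat F(h)=\hat{\mathbb E}\ell_h .$$
Throughout, $\Lambda=\log(1/(\epsilon\delta))$, and $C$ is a constant that depends at most on the dimension and may change between occurrences.

**Concentration** [7]. If $|Y|\le a$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
$$|\mathbb EY-\hat{\mathbb E}Y|\le\lambda\,\mathbb E|Y|+\frac{2ay}{\lambda N}\qquad\text{for all }\lambda\in(0,1].\tag{2}$$
Over a class of indicators of VC dimension $V$, the expected supremum of $|\mathbb EY-\hat{\mathbb E}Y|$ is at most $C\sqrt{V/N}$. Over any class with values in $[0,\theta]$, this supremum exceeds its expectation by at most $\theta\sqrt{\log(1/\delta)/N}$, with probability at least $1-\delta$.

**Approximations for boxes** [8, 9]. Fix $d\ge2$. For every distribution on a finite $d$-dimensional grid and every $\eta\in(0,1]$, there is a multiset of
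$$O_d\big(\eta^{-1}\log^{d-1/2}(2/\eta)\big)\tag{3}$$
grid points whose uniform distribution agrees with it within $\eta$ on every axis-parallel box.

**Testing** [10]. Suppose an event, determined by $N$ samples and independent coins, has probability at least $3/4$ under $\mathcal D$ and at most $\beta$ under $\mathcal D'$. Data processing and $\mathrm{KL}\le\chi^2$ give
$$N\chi^2(\mathcal D\|\mathcal D')\ge\tfrac34\log(1/\beta)-\log2.\tag{4}$$
By Pinsker's inequality, the two $N$-sample laws have total variation distance at most $\sqrt{N\chi^2(\mathcal D\|\mathcal D')/2}$.

## 3. Method

### 3.1 Problem Formulation

The table has an unknown value distribution $x\in\mathcal S$, and queries come from an unknown distribution $\mathcal D$. Feedback is *exact* if $s=x(q)$ and $f(s;s)=0$. The first condition is the static model of [3]. The second holds for both losses considered there, absolute and squared error. Section 3.5 drops both conditions.

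Given $N$ exact QFRs, a possibly randomized learner must return $\hat h\in\mathcal C_b$ such that
$$F(\hat h)\le\min_{h\in\mathcal C_k}F(h)+\epsilon\tag{5}$$
with probability at least $1-\delta$, for every $x$ and $\mathcal D$. Let $N_1(k,b,\epsilon,\delta)$ be the least $N$ for which this is possible for every domain and every loss.

**Theorem 1.** *Let $3\le k\le b$, and let $\epsilon,\delta>0$ be smaller than a universal constant. Put*
$$N^*=\frac{\Lambda}{\epsilon}+\frac{\Lambda}{\sqrt b\,\epsilon^{3/2}}+\frac{k+\log(1/\delta)}{b^2\epsilon^2}.$$

*(a) If $b\ge2k$, then $N_1=\Theta(N^*)$.*

*(b) If $k\le b<2k$, then $N_1=\Omega(N^*)$ and $N_1=O\big(\Lambda/\epsilon+\Lambda/(k\epsilon^2)\big)=O(\Lambda N^*)$.*

*The upper bounds also hold for $k=1,2$.*

The upper bounds are proved in Appendix A.4, and the lower bound is Theorem 4(a). For $k\le1/\epsilon$, ignoring logarithms, there are three regimes:

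| Buckets | Optimal number of QFRs |
|---|---|
| $k\le b\le(k^2/\epsilon)^{1/3}$ | $k/(b\epsilon)^2$ |
| $(k^2/\epsilon)^{1/3}\le b\le1/\epsilon$ | $1/(\sqrt b\,\epsilon^{3/2})$ |
| $b\ge1/\epsilon$ | $1/\epsilon$ |

### 3.2 Fit-and-compress Approach

When buckets are plentiful, we fit the feedback without a bucket limit and then compress. The compression is the classical equi-depth construction.

**Lemma 1.** *From $p\in\mathcal S$ one can compute, in polynomial time, an $h\in\mathcal C_b$ with $|h(q)-p(q)|\le8/b$ for all $q$.*

*Proof.* This is trivial for $b\le2$. Otherwise let $m=\lfloor(b-1)/2\rfloor\ge b/4$. Make a singleton bucket of each cell at which the cumulative mass first reaches one of $1/m,2/m,\dots,1$. Each remaining run of cells has mass at most $1/m$. Averaging $p$ over each run gives at most $2m+1$ buckets and changes cumulative sums by at most $1/m$. ∎

The next theorem is our main statistical tool. We state it for pairs of histograms, because we will need to compare a histogram with a modified copy.

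**Theorem 2.** *Let QFRs have an arbitrary distribution. Let $\phi(v,v';z)\in[0,1]$ be 1-Lipschitz in each of $v,v'\in[0,1]$, and put $\Gamma=\log(N/\delta)$. With probability at least $1-\delta$, for all $h,h'\in\mathcal S$ and all $\lambda\in(0,1]$, the function $\psi(z)=\phi(h(q),h'(q);z)$ satisfies*
$$|\mathbb E\psi-\hat{\mathbb E}\psi|\le\lambda\min\{\mathbb E\psi,\hat{\mathbb E}\psi\}+\frac{C\Gamma}{\lambda N}.$$
*For box queries in a fixed dimension $d\ge2$, the same holds with $\Gamma=\log^{d+3/2}N+\log(1/\delta)$.*

The proof is in Appendix A.1.

**Corollary 1.** *With $b\ge16/\epsilon$ buckets and $O(\Lambda/\epsilon)$ exact QFRs, a polynomial-time algorithm achieves $F(\hat h)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Find $p\in\mathcal S$ consistent with all the QFRs by linear programming. Then $\hat F(p)=0$, so $F(p)\le C\Gamma/N\le\epsilon/2$ by Theorem 2. Apply Lemma 1 to $p$. ∎

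Any consistent $p$ works here, including the maximum-entropy solution that underlies ISOMER [2].

### 3.3 Band-repair Approach

For smaller $b$, compression alone loses too much. Fix an integer $m\ge1$ and split the loss into a bounded part and a tail:
$$\ell_h=\min\{\ell_h,2/m\}+\tau_h,\qquad \tau_h=(\ell_h-2/m)_+ .$$
The bounded part is easy to estimate.

**Lemma 2.** *Fix $\theta>0$. With probability at least $1-\delta$, every $h\in\mathcal C_k$ satisfies*
$$\big|(\mathbb E-\hat{\mathbb E})\min\{\ell_h,\theta\}\big|\le C\theta\sqrt{\frac{k+\log(1/\delta)}{N}} .$$

The tail is harder to estimate, but spare buckets can remove some of it.

**Lemma 3 (Repair).** *Let $p\in\mathcal S$ be consistent with a sample of exact QFRs, let $h\in\mathcal C_k$, and let $m,T\ge1$ be integers. Put $\xi=8/(mT^2)$. In polynomial time one can find $h'\in\mathcal C_{k+6m}$ with*
$$\hat{\mathbb E}(\ell_{h'}-\ell_h)_+\le\xi,\qquad \hat{\mathbb E}(\ell_h-\ell_{h'})_+\ge\frac1T\hat{\mathbb E}\tau_h-\xi .$$

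These lemmas are proved in Appendices A.2 and A.3. In Lemma 3 the gain is linear in $1/T$, while the damage is quadratic. Our algorithm anticipates the gain by discounting the tail when it chooses a $k$-bucket histogram.

**Algorithm 1: BandHist** (for $b\ge\max\{2k,12\}$)

1. Set $m=\lfloor b/12\rfloor$ and $T=\lceil8/\sqrt{m\epsilon}\,\rceil$.
2. Find $p\in\mathcal S$ consistent with all the QFRs.
3. Find $\tilde h\in\mathcal C_k$ that minimizes $\hat F(h)-\frac1{4T}\hat{\mathbb E}\tau_h$ to within $\epsilon/4$.
4. Return the histogram $\hat h$ obtained by applying Lemma 3 to $\tilde h$.

The objective in Step 3 is 1-Lipschitz in the estimates. It therefore suffices to enumerate bucket boundaries and cumulative masses on a grid of spacing $\Theta(\epsilon)$, which takes $(r/\epsilon)^{O(k)}N$ time. For each fixed $k$, BandHist runs in polynomial time, however large $b$ is.

### 3.4 Multi-dimensional Histograms

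Now let the domain be a grid $[r_1]\times\dots\times[r_d]$. Queries are boxes, and $\mathcal C_b$ consists of the distributions that are constant on each part of some partition into at most $b$ boxes. Define $N_d$ in the same way as $N_1$.

**Theorem 3.** *Fix $d\ge2$. Under the hypotheses of Theorem 1,*
$$N_d=\Omega\!\left(\frac\Lambda\epsilon+\frac{\log(1/\delta)}{b\epsilon^2}\right)$$
*and*
$$N_d=O_d\!\left(\Big(\frac1\epsilon+\frac{\log^{d-1/2}b}{b\epsilon^2}\Big)\Big(\log^{d+3/2}\frac1\epsilon+\log\frac1\delta\Big)\right).$$

The upper bound is proved in Appendix A.5, and the lower bound is Theorem 4(b). The difference from one dimension is polynomial. For $k=3$ and $b\approx\epsilon^{-1/3}$, one attribute needs $\tilde\Theta(\epsilon^{-4/3})$ queries, while two attributes need $\tilde\Theta(\epsilon^{-5/3})$.

### 3.5 Inconsistent QFRs and General Losses

Theorem 2 does not require exact feedback. It therefore gives a guarantee for noisy cardinalities and for every loss allowed in [3].

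**Corollary 2.** *Let QFRs have an arbitrary distribution. Let $\hat h$ minimize $\hat F$ over a closed set $\mathcal H\subseteq\mathcal S$, and put $F^*=\min_{\mathcal H}F$. With probability at least $1-\delta$,*
$$F(\hat h)\le F^*+C\sqrt{F^*\Gamma/N}+C\Gamma/N .$$

*Proof.* Let $h^*$ attain $F^*$, and put $\beta=C\Gamma/(\lambda N)$. Theorem 2 gives
$$F(\hat h)\le(1+\lambda)\hat F(\hat h)+\beta\le(1+\lambda)\hat F(h^*)+\beta\le(1+3\lambda)F^*+3\beta .$$
Optimize over $\lambda\in(0,1]$. ∎

In one dimension, $O(\Lambda(F^*+\epsilon)/\epsilon^2)$ queries thus suffice. Taking $\mathcal H=\mathcal C_k$ uses no extra buckets. Taking $\mathcal H=\mathcal S$ gives a convex program, and Lemma 1 then reduces its solution to $O(1/\epsilon)$ buckets.

## 4. Lower Bounds

**Theorem 4.** *Assume the hypotheses of Theorem 1, exact feedback and absolute loss. On a suitable domain, every learner that achieves (5) with probability at least $1-\delta$ needs*

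*(a) $\Omega(N^*)$ queries when $d=1$;*

*(b) $\Omega\big(\Lambda/\epsilon+\log(1/\delta)/(b\epsilon^2)\big)$ queries when $d\ge2$.*

The proof is in Appendix B. Except for the term $\Lambda/\epsilon$, the constructions use a fixed table that the learner may know completely. The remaining terms are thus the cost of learning the workload well enough to place buckets.

### 4.1 Comparison to EquiHist

Put $\kappa=|Q|/(\Delta\epsilon)$. If $\kappa\le1$, the uniform histogram meets the guarantee of [3] without any feedback, since its estimates and the benchmark's both lie in $[0,\epsilon]$. So suppose $\kappa>1$.

- **Buckets.** Bound (1) asks for order $\kappa k/\epsilon$ buckets. Corollary 1 uses order $1/\epsilon$, and Theorem 1 covers every $b\ge k$.
- **Queries.** Bound (1) asks for order $\kappa^3\log(1/\delta)/\epsilon$ queries. Corollary 1 uses order $\Lambda/\epsilon$. This is smaller except in the narrow range $\kappa^3=O(\log(1/\epsilon))$, where it is larger by at most a logarithm. That logarithm is necessary against our unrestricted benchmark.
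- **Boundaries.** The derivation of (1) uses $k\ge r/\Delta$, which can fail, and equi-width buckets then need not suffice. Let all records have value 1, and let the only query be $\{1\}$. A two-bucket histogram has zero error, while $b$ equal-width buckets have absolute error at least $1-b/r$. Our algorithms learn their boundaries.

## 5. Related Work

The closest work is [3], whose formulation we adopt. Hu et al. [4] proved that selectivity functions of range spaces with finite VC dimension are learnable, with $\tilde O(\epsilon^{-(2d+3)})$ samples for boxes. A routine Rademacher argument improves this to $O_d(\epsilon^{-2}\log(1/\delta))$, because every histogram is a convex combination of point masses. We regard that as the natural baseline. Our results show that it is tight for constant $b$ and quantify the saving as $b$ grows.

Agarwal et al. [5] fit a distribution with $O(\epsilon^{-2})$ atoms to a workload, within $\epsilon$ of the best empirical error. They also prove that fitting with a prescribed number of atoms is NP-hard in the plane. Shen, Panigrahi and Roy [6] study online prediction for linear queries. For a static table they bound cumulative squared loss by $O(\log r)$ and cumulative absolute loss by $O(\sqrt{r\log r})$. They allow adversarial queries but impose no bucket budget.

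Relative deviation bounds are known for classes of finite pseudo-dimension [11] and for smooth losses [12]. Theorem 2 concerns non-smooth losses and a class whose pseudo-dimension grows with $r$. Multiscale arguments for fast realizable rates under absolute loss appear in [13].

Several of our ingredients are borrowed. The proof of Theorem 2 combines chaining [7] with adaptive dyadic partitions in the style of Birman and Solomjak [14] and the tree encoding idea of [15]. Lemma 3 starts from the classical identity between total variation and level crossings. The coupon-collector argument is standard for proper learning [16], and Appendix B.3 ends with Assouad's method [10].

## 6. Conclusions

We determined the exchange rate between feedback and buckets: up to constants in one dimension when $b\ge2k$, and up to logarithms in the remaining cases. The lower bounds are for absolute loss, and particular smooth losses may allow faster rates.

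Two questions remain. The first is to close the logarithmic gaps for $b<2k$ and for $d\ge2$. The second is whether the optimal rate can be reached in time polynomial in $k$ when $b\ll1/\epsilon$.

## Appendix A. Proofs of the Upper Bounds

Let $\nu$ be the law of a uniformly chosen endpoint of a random query, and let $\hat\nu$ be its empirical version.

### A.1 Proof of Theorem 2

**Reducing the domain.** Partition the positions into at most $2N+1$ consecutive blocks, each of which is a singleton or has $\nu$-mass at most $1/N$. To do so, isolate the positions where the cumulative $\nu$-mass first reaches a positive multiple of $1/N$. By (2) and a union bound, with probability at least $1-\delta/2$, every non-singleton block has $\hat\nu$-mass at most $C\log(N/\delta)/N$.

Let $\bar q$ be the possibly empty query obtained by moving each endpoint of $q$ to the first position of its block. The increases of $H$ within the blocks sum to at most 1, and they vanish on singletons. Hence, for all $h$,
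$$\mathbb E|h(q)-h(\bar q)|\le\frac2N,\qquad \hat{\mathbb E}|h(q)-h(\bar q)|\le\frac{C\log(N/\delta)}N .$$
It therefore suffices to treat $\psi(z)=\phi(h(\bar q),h'(\bar q);z)$.

Let $J=\lceil\log_2(2N+1)\rceil$. Index the retained positions by $1,\dots,2^J$, repeating the last one if necessary. Put $\eta_j=2^{-j}$ for $0\le j\le J$.

**Encoding at every scale.** For a dyadic interval $I$ of indices, let $o(I)=\max_IH-\min_IH$. Starting from the whole index range, bisect $I$ whenever $o(I)>\eta_j$. Let $t_j$ be the number of bisections. The oscillations at any one depth sum to at most 1, so
$$\sum_j\eta_jt_j\le\sum_I\ \sum_{j:\,\eta_j<o(I)}\eta_j\le2\sum_Io(I)\le2J.\tag{6}$$

On each of the $t_j+1$ final intervals, let $H_j$ be the minimum of $H$ rounded down to a multiple of $\eta_j$. Then $H_j$ is nondecreasing, takes values in $[0,1]$, and satisfies $0\le H-H_j\le2\eta_j$.

The bisection tree can be written with $2t_j+1$ bits. The successive increments of $H_j/\eta_j$, written in unary, take at most $t_j+1+2^j$ bits. Both descriptions are self-delimiting.

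Encode $h'$ in the same way, and substitute the two approximate estimates into $\phi$. This gives a function $\psi_j$ with $|\psi-\psi_j|\le4\eta_j$. It is determined, independently of the sample, by $j$ and a binary string of some length $c_j$. By (6),
$$\sum_{j=0}^J\eta_jc_j\le CJ.\tag{7}$$

**Chaining.** Put $\omega_j=(\psi_j-6\eta_j)_+$, so that
$$(\psi-10\eta_j)_+\le\omega_j\le(\psi-2\eta_j)_+ .$$
Then $\omega_0=0$ and $0\le\psi-\omega_J\le10/N$. For $j\ge1$, the increment $Y_j=\omega_j-\omega_{j-1}$ satisfies
$$|Y_j|\le20\eta_j\,\mathbf 1\{\psi>2\eta_j\}.$$
Consequently $\sum_j|Y_j|\le20\psi$.

Each possible $Y_j$ is determined by two strings, of lengths $c$ and $c'$ say. Apply (2) to it with failure probability $\delta\,2^{-j}4^{-c-c'}/8$. The sum of $4^{-\text{length}}$ over all binary strings is 2, so the total failure probability is at most $\delta/2$. Outside this event, using $\lambda/40$ in (2),
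$$|(\mathbb E-\hat{\mathbb E})Y_j|\le\frac{\lambda}{40}\mathbb E|Y_j|+\frac{C\eta_j\big(j+c_{j-1}+c_j+\log(1/\delta)\big)}{\lambda N}.$$
Summing over $j$ and using (7) gives
$$|\mathbb E\psi-\hat{\mathbb E}\psi|\le\frac\lambda2\mathbb E\psi+\frac{C\Gamma}{\lambda N}.$$
Substituting $\mathbb E\psi\le\hat{\mathbb E}\psi+|\mathbb E\psi-\hat{\mathbb E}\psi|$ and rearranging gives the bound with $\lambda\hat{\mathbb E}\psi$ as well.

**Higher dimensions.** Reduce the domain on each axis separately. Moving one face of a box changes its mass by at most the marginal mass swept, so the errors grow by a factor depending only on $d$. The reduced queries are unions of cells of a fixed grid with at most $(2N+1)^d$ cells.

At scale $j$, encode each histogram by an $\eta_j$-approximation from (3), using $O_d(J)$ bits per point. The right side of (7) becomes
$$CJ\sum_{j\le J}(j+1)^{d-1/2}\le CJ^{d+3/2}.$$
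The chaining step is unchanged. ∎

### A.2 Proof of Lemma 2

Fix $t\ge0$. We first show that the sets $\{\ell_h>t\}$, for $h\in\mathcal C_k$, have VC dimension $O(k)$.

Take $n\ge k$ QFRs. The function $H$ is affine on each of at most $k$ consecutive pieces. The query endpoints can be assigned to these pieces in at most $\binom{2n+k}{k}$ ways. For a fixed assignment, each estimate is a linear function of the $2k$ slopes and intercepts.

By convexity, $\{v:f(v;s)\le t\}$ is an interval or is empty. So the membership pattern is determined by the signs of at most $2n$ affine functions on $\mathbb R^{2k}$, which have at most $(Cn/k)^{2k}$ sign patterns. The total number of patterns is at most $(Cn/k)^{3k}$. This is less than $2^n$ once $n/k$ exceeds a constant.

Now write $\min\{\ell_h,\theta\}=\int_0^\theta\mathbf 1\{\ell_h>t\}\,dt$. Integrating the VC bound shows that the expected supremum of the deviation is at most $C\theta\sqrt{k/N}$. Concentration of the supremum finishes the proof. ∎

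### A.3 Proof of Lemma 3

Let $G$ be the cumulative function of $p$, and put $g=H-G$. Then
$$g(0)=g(r)=0,\qquad \sum_i|g(i)-g(i-1)|\le2 .$$

**Choosing bands.** A *gap* is the interval between two consecutive values in the sorted range of $g$. Cell $i$ *crosses* a gap if the gap lies between $g(i-1)$ and $g(i)$. A gap is *light* if at most $m$ cells cross it. The sum over gaps of length times number of crossings equals the total variation of $g$. Hence the gaps that are not light have total length at most $2/m$.

Give each value $v$ of $g$ the weight $\sum_{i:g(i)=v}(\hat\nu(i)+p_i)$, where $p_0=0$. The total weight is 2. Cut $[\min g,\max g]$ at the values where the cumulative weight first reaches $2j/T$, for $1\le j<T$. This gives at most $T$ closed intervals, and the interior of each has weight at most $2/T$.

Discard the intervals that contain no light gap. Shrink each of the others to the convex hull of its light gaps, and call the results *bands*. The bands have disjoint interiors and cover all light gaps. The first and last gap of each band are light.

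On the sample $\ell_p=0$, so $\ell_h\le|g(u)-g(l)|$. If there is no band, this gives $\tau_h=0$ on the sample, and $h'=h$ works. Assume from now on that there is a band.

**Collapsing a band.** For a band $B$, let $\pi_B$ be the nearest-point map onto $B$. Put
$$H_B=H-\pi_B\circ g+\pi_B(0),$$
and let $h_B$ be its vector of increments. For $q=(l,u]$, let $\alpha_B(q)$ be the fraction of the segment between $g(l)$ and $g(u)$ that lies in $B$. Set $\alpha_B(q)=0$ if $g(l)=g(u)$. Then
$$h_B(q)=(1-\alpha_B(q))\,h(q)+\alpha_B(q)\,p(q).\tag{8}$$
Applying (8) to single cells and to the whole domain shows that $h_B\in\mathcal S$. By convexity, on the sample,
$$\ell_{h_B}\le\ell_h-\alpha_B\ell_h.\tag{9}$$

Since the bands cover all light gaps, on the sample we also have
$$\Big(1-\sum_B\alpha_B\Big)\ell_h\le\Big(1-\sum_B\alpha_B\Big)|g(u)-g(l)|\le\frac2m .$$
Thus $\sum_B\alpha_B\ell_h\ge\tau_h$. Choose a band $B=[a,a']$ with
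$$\hat{\mathbb E}[\alpha_B\ell_h]\ge\hat{\mathbb E}\tau_h/T.\tag{10}$$

**Restoring the bucket budget.** Call position $i$ *low* if $g(i)\le a$, *high* if $g(i)\ge a'$, and *inner* otherwise. Keep the bucket boundaries of $h$, and turn two kinds of cells into singleton buckets.

- Isolate each cell whose two ends have different types. Such a cell crosses the first or last gap of $B$, so there are at most $2m$ of them.
- Scan, from left to right, the cells with both ends inner. Their total $p$-mass is at most $2/T$. Isolate each cell at which the running mass first reaches a positive multiple of $\zeta=2/(mT)$. There are at most $m$ of these.

This gives at most $k+6m$ buckets. Obtain $h'$ by averaging $h_B$ within each bucket. Its cumulative function $H'$ agrees with $H_B$ at all bucket boundaries.

In a bucket other than the isolated cells, all positions have the same type. If the type is low or high, then $h_B=h$ there by (8), and averaging changes nothing. If the type is inner, then $h_B=p$ there and the bucket has mass at most $\zeta$. Therefore $|H'-H_B|\le\zeta$ at inner positions, and $H'=H_B$ elsewhere.

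The inner positions have $\hat\nu$-mass at most $2/T$. So $e(q)=|h'(q)-h_B(q)|$ satisfies
$$\hat{\mathbb E}e\le2\zeta\cdot\frac2T=\xi .$$
By (9), $\ell_{h'}\le\ell_h-\alpha_B\ell_h+e$ on the sample. This gives the first claim, and together with (10) it gives the second. Every step takes polynomial time. ∎

### A.4 Proof of the Upper Bounds in Theorem 1

**Part (b).** Lemma 1, applied to $x$, gives $\min_{\mathcal C_k}F\le8/k$. By Corollary 2, empirical risk minimization over $\mathcal C_k$ has excess error $O\big(\sqrt{\Gamma/(kN)}+\Gamma/N\big)$. This gives the stated bound.

**Part (a).** If $b<12$, minimize $\hat F$ over $\mathcal C_k$ and use Lemma 2 with $\theta=1$. The required sample size is of the order of the last term of $N^*$.

Otherwise run BandHist. Its output has at most $k+6m\le b$ buckets. Let $h^*$ minimize $F$ over $\mathcal C_k$, and write
$$F(\hat h)-F(h^*)=\underbrace{F(\tilde h)-F(h^*)}_{E_1}+\underbrace{F(\hat h)-F(\tilde h)}_{E_2}.$$
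We use Lemma 2 once and Theorem 2 three times, each with failure probability $\delta/4$.

**Bound on $E_1$.** Apply Lemma 2 with $\theta=2/m$, and apply Theorem 2 to $\tau_h$ with $\lambda=1/(4T)$. For all $h\in\mathcal C_k$,
$$|F(h)-\hat F(h)|\le\frac{\hat{\mathbb E}\tau_h}{4T}+\beta,\qquad \beta=\frac{CT\Gamma}{N}+\frac Cm\sqrt{\frac{k+\log(1/\delta)}N}.$$
Let $\Phi$ be the objective in Step 3. The last display gives
$$F(\tilde h)\le\Phi(\tilde h)+\frac{\hat{\mathbb E}\tau_{\tilde h}}{2T}+\beta,\qquad \Phi(h^*)\le F(h^*)+\beta .$$
Since $\Phi(\tilde h)\le\Phi(h^*)+\epsilon/4$,
$$E_1\le\frac{\hat{\mathbb E}\tau_{\tilde h}}{2T}+2\beta+\frac\epsilon4 .$$

**Bound on $E_2$.** Apply Theorem 2 with $\lambda=1/2$ to $(\ell_{h'}-\ell_h)_+$ and to $(\ell_h-\ell_{h'})_+$. It holds for all pairs, and so for the sample-dependent pair $(\tilde h,\hat h)$. By Lemma 3,
$$E_2\le\frac32\xi-\frac12\Big(\frac{\hat{\mathbb E}\tau_{\tilde h}}T-\xi\Big)+\frac{C\Gamma}N=-\frac{\hat{\mathbb E}\tau_{\tilde h}}{2T}+2\xi+\frac{C\Gamma}N .$$

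The tail terms cancel in $E_1+E_2$, and $2\xi\le\epsilon/4$ by the choice of $T$. Hence
$$F(\hat h)-F(h^*)\le\epsilon/2+C\beta .$$
Finally, $m\ge b/24$ and $T=O(1+1/\sqrt{b\epsilon})$. So $C\beta\le\epsilon/2$ when $N$ is a sufficiently large multiple of $N^*$. ∎

### A.5 Proof of the Upper Bound in Theorem 3

Isolating one grid point splits its box into at most $2d+1$ boxes. A distribution supported on $n$ points therefore lies in $\mathcal C_{2dn+1}$. Applying (3) to $x$ gives
$$\min_{\mathcal C_b}F=O_d\big(b^{-1}\log^{d-1/2}b\big).$$
Apply Corollary 2 with $\mathcal H=\mathcal C_b\supseteq\mathcal C_k$ and the $d$-dimensional value of $\Gamma$. ∎

## Appendix B. Proof of Theorem 4

The loss is absolute error. The query covering the whole domain has zero loss for every histogram, and it receives any probability left unassigned below.

If $b\epsilon>10^{-4}$, all the claimed bounds are $O(\Lambda/\epsilon)$ and follow from B.1. In B.2–B.4 we therefore assume $b\epsilon\le10^{-4}$. This ensures $\gamma\le1/2$ in each construction.

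### B.1 The Term $\Lambda/\epsilon$

Let $n=\lfloor1/(4\epsilon)\rfloor$ and $r=n+1$. Choose $j\in[r]$ uniformly. Let $x$ be the point mass at $j$, and let queries be uniform over the other $n$ single cells.

Then $x\in\mathcal C_3$ and $F(h)=(1-h_j)/n$. A successful output has $h_j\ge3/4$, so it identifies $j$.

All observed cardinalities are zero, and the posterior of $j$ is uniform on the unqueried cells. Let $U$ count the unqueried cells other than $j$. The learner fails with probability at least $\frac12\Pr(U\ge1)$.

The mean of $U$ is $\mu=n(1-1/n)^N\ge ne^{-2N/n}$. Its second moment is at most $\mu+\mu^2$, because $1-2/n\le(1-1/n)^2$. Thus
$$\frac{\mu}{1+\mu}\le\Pr(U\ge1)\le2\delta,$$
which gives $\mu\le4\delta$. Hence $N\ge\frac n2\log\frac n{4\delta}=\Omega(\Lambda/\epsilon)$.

Adding attributes that take a single value extends this to every dimension.

### B.2 The Term $\Lambda/(\sqrt b\,\epsilon^{3/2})$

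Set
$$n=\lceil\sqrt{b/\epsilon}\,\rceil,\qquad r=2n,\qquad w=\frac1{4n},\qquad\gamma=24n\epsilon .$$
Let $x$ have mass $1/n$ on each odd cell. For $j\in[n]$, the workload $\mathcal D_j$ queries each even cell with probability $3w$ and each odd cell with probability $w$, except that cell $2j-1$ has probability $(1-\gamma)w$. Then
$$\frac{F_j(h)}w=\sum_{i=1}^n\Big(\big|h_{2i-1}-\tfrac1n\big|+3h_{2i}\Big)-\gamma\big|h_{2j-1}-\tfrac1n\big|.$$

The $i$-th summand is always at least $h_{2i-1}+h_{2i}-1/n$. If $h_{2i-1}=h_{2i}$, it is at least $h_{2i-1}+h_{2i}+1/n$. For $h\in\mathcal C_b$ fewer than $b$ pairs are unequal, so the sum is at least $2-2b/n$.

The point mass at $2j-1$ lies in $\mathcal C_3$ and has $F_j\le w(2-\gamma)$. Hence any $h\in\mathcal C_b$ with $h_{2j-1}\le1/2$ has excess error at least
$$w\Big(\frac\gamma2-\frac{2b}n\Big)=3\epsilon-\frac b{2n^2}>\epsilon .$$
A successful output therefore identifies $j$, by putting more than half its mass on cell $2j-1$.

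Under $\mathcal D_1$, some $j\ne1$ is named with probability at most $\delta/(n-1)$. Under $\mathcal D_j$, it is named with probability at least $1-\delta$. Also $\chi^2(\mathcal D_j\|\mathcal D_1)\le3\gamma^2w=O(n\epsilon^2)$. By (4) and $n\ge\epsilon^{-1/2}$,
$$N=\Omega\Big(\frac{\log(n/\delta)}{n\epsilon^2}\Big)=\Omega\Big(\frac{\Lambda}{\sqrt b\,\epsilon^{3/2}}\Big).$$

### B.3 The Term $(k+\log(1/\delta))/(b\epsilon)^2$

We first build a workload that forces any histogram with few buckets to be nearly flat.

Suppose that on the first $2n$ cells, $x$ equals $2\alpha$ at odd cells and $0$ at even cells. Its cumulative function there is $X(i)=\alpha i+\alpha\mathbf 1\{i\text{ odd}\}$. Let $I_0$ and $I_1$ be the even and odd positions in $\{0,\dots,2n\}$.

The workload $\mathcal R$ picks $t\in\{0,1\}$ uniformly, picks two independent uniform positions in $I_t$, and queries the range between them. If they coincide, it queries the whole domain. Let $\rho(h)$ be the expected loss under $\mathcal R$, and put $e(i)=H(i)-\alpha i$. The loss for positions $i,i'$ is $|e(i)-e(i')|$. In particular, $\rho(h)=0$ if $h$ equals $\alpha$ on all $2n$ cells.

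**Lemma 4.** *If $h$ has at most $n/2$ buckets, there is a number $\mu=\mu(h)$ with*
$$\sum_{i=0}^{2n}|e(i)-\mu|\le12n\rho(h).$$

*Proof.* Let $\mu_t$ be a median of $e$ on $I_t$, and put $A=\sum_t\sum_{i\in I_t}|e(i)-\mu_t|$. A median minimizes mean absolute deviation, so $\rho(h)\ge A/(4n)$.

At least $n/2$ indices $i\in[n]$ have $h_{2i-1}=h_{2i}$, that is, $e(2i-2)+e(2i)=2e(2i-1)$. For each of them,
$$2|\mu_0-\mu_1|\le|e(2i-2)-\mu_0|+|e(2i)-\mu_0|+2|e(2i-1)-\mu_1| .$$
Summing gives $n|\mu_0-\mu_1|\le2A$. With $\mu=\mu_0$, the sum in the lemma is at most $A+n|\mu_0-\mu_1|\le3A$. ∎

**The instance.** Take $n=2b$ and $\alpha=1/(4n)$, so the first $2n$ cells have mass $1/2$. Append $k-1$ cells, each of mass $1/(2(k-1))\ge\alpha$. Put $K=k-2$ and $\gamma=260\epsilon/\alpha$, and let $u_j=2n+j$ for $j\in[K]$.

For $\sigma\in\{0,1\}^K$, the workload $\mathcal D_\sigma$ draws from $\mathcal R$ with probability $12/13$. Otherwise it picks $j\in[K]$ uniformly, picks a bit $t$ that equals $\sigma_j$ with probability $(1+\gamma)/2$, picks $l\in I_t$ uniformly, and queries $(l,u_j]$.

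**Excess error.** For $h\in\mathcal C_b$ put $y_j=X(u_j)-H(u_j)+\mu(h)$. The signed error on $(l,u_j]$ is
$$\alpha t-y_j-(e(l)-\mu).$$
By Lemma 4, the mean of $|e(l)-\mu|$ is at most $12\rho(h)$. The contribution $\frac{12}{13}\rho(h)$ of $\mathcal R$ pays for this term, so
$$F_\sigma(h)\ge\frac1{13}\mathbb E_{j,t}|\alpha t-y_j|\ge\frac{(1-\gamma)\alpha}{26}+\frac{\gamma}{13K}\sum_j|y_j-\alpha\sigma_j| .$$
The second inequality uses $|y|+|y-\alpha|\ge\alpha$.

Consider the histogram that equals $\alpha$ on the first $2n$ cells and has $H(u_j)=X(u_j)-\alpha\sigma_j$ for all $j$. It is nonnegative, has at most $k$ buckets, and has loss exactly $(1-\gamma)\alpha/26$.

Decode $\hat\sigma_j=\mathbf 1\{y_j>\alpha/2\}$. Each wrong bit contributes at least $\gamma\alpha/(26K)=10\epsilon/K$ to the excess error. A successful output thus has at most $K/10$ wrong bits.

**Counting queries.** The learner distinguishes the all-zero $\sigma$ from the all-one $\sigma$, whose workloads have $\chi^2=O(\gamma^2)$. By (4), $N=\Omega(\log(1/\delta)/\gamma^2)$.

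Changing one bit of $\sigma$ gives $\chi^2=O(\gamma^2/K)$. If $N$ were a sufficiently small multiple of $K/\gamma^2$, neighboring sample laws would have total variation distance at most $1/2$. For uniform $\sigma$, each bit would then be wrong with probability at least $1/4$. But the expected fraction of wrong bits is at most $1/10+\delta<1/4$. Hence $N=\Omega(K/\gamma^2)$.

Since $K\ge k/3$ and $\gamma=\Theta(b\epsilon)$, this completes part (a).

### B.4 The Term $\log(1/\delta)/(b\epsilon^2)$ for $d\ge2$

Use a grid with $2n$ columns and two rows, where
$$n=4b,\qquad\alpha=\frac1{2n},\qquad w=\frac1{24n},\qquad\gamma=\frac{8\epsilon}w .$$
Any further attributes take a single value. Let $x$ equal $\alpha$ on both cells of every odd column, and 0 elsewhere. The workloads $\mathcal D_\pm$ assign

- probability $1/2$ to $\mathcal R$, applied to ranges of whole columns;
- probability $w$ to each even cell of row 1 and to each odd cell of row 2;
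- probability $(1\pm\gamma)w$ to the whole of row 1.

For $h\in\mathcal C_b$, the column marginal has at most $2b=n/2$ buckets, so Lemma 4 applies to it. Let $v$ be the mass of $h$ on odd columns, and let $t$ be its mass on row 1. Then
$$2v-1=\sum_{i=1}^n\big(2e(2i-1)-e(2i-2)-e(2i)\big)\le24n\rho(h).$$
The errors on the single-cell queries sum to at least
$$h(\text{even cells of row 1})+\tfrac12-h(\text{odd cells of row 2})=t+\tfrac12-v\ge t-12n\rho(h).$$
Since $12nw=1/2$, the contribution of $\mathcal R$ cancels the last term, and
$$F_\pm(h)\ge w\big(t+(1\pm\gamma)|t-\tfrac12|\big).$$

Equality holds for the uniform histogram, which has $t=1/2$. It also holds for the histogram that is uniform on row 2, which has $t=0$. Both lie in $\mathcal C_2$.

So under $\mathcal D_+$, any output with $t\le1/4$ has excess error at least $\gamma w/4=2\epsilon$. Under $\mathcal D_-$, the same is true of any output with $t\ge1/4$. A successful learner therefore distinguishes the two workloads.

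Finally, $\chi^2(\mathcal D_+\|\mathcal D_-)=O(\gamma^2w)=O(b\epsilon^2)$, so (4) gives $N=\Omega(\log(1/\delta)/(b\epsilon^2))$. Together with B.1, this proves part (b). ∎
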